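\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[text={6.7in,9.5in},centering]{geometry}
\newcommand{\RR}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\md}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\title{\bf Singularities and Generic Smoothness of Interfaces\\ in Optimal Membranes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the interfaces in the membrane of least energy that can be assembled from finitely many materials in prescribed amounts. The domain is smooth, of dimension two or three. The force is smooth, non-negative, and satisfies the existence condition of Emamizadeh, Farjudian, Liu and Marras. We prove that at every singular point of an interface the displacement has a negative semidefinite second-order expansion, so that the stiffer side has density zero. When this expansion has rank one, parabolic rescalings of the stiffer side converge to the region, possibly empty, between the graphs of two quadratic forms. An example shows that such horns do occur. Nevertheless, all interfaces are smooth for an open set of amounts of full measure. For two materials in the plane, the exceptional amounts have zero $\frac12$-dimensional Hausdorff measure.
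\end{abstract}

\begin{description}
\item[Key Words:] Optimal design, Rearrangements, Free boundary, Singular points, Generic regularity.
\item[Mathematics Subject Classification:] 35R35, 49Q10, 35B65, 35J25.
\end{description}

\section{Introduction}

The displacement $u=u_g$ of a composite membrane under a force $f$ is governed by
\begin{equation}\label{eq:bvp}
\begin{cases}-\Delta u+g(x)u=f(x)&\text{in }D,\\ u=0&\text{on }\partial D.\end{cases}
\end{equation}
Throughout, $D\subset\RR^N$ is smooth, bounded and connected, $N\in\{2,3\}$, and $f\in C^\infty(\overline D)$ is non-negative and not identically zero. The coefficient $g$ takes the values $0\le\alpha_0<\dots<\alpha_n\le1$, where $n\ge1$. Each value stands for a material, and we call larger values \emph{stiffer}. The available amounts are recorded by a point of
\[
\mathcal G=\{\gamma\in\RR^n:|D|>\gamma_1>\dots>\gamma_n>0\},
\]
and $\mathcal R_\gamma$ is the rearrangement class of those $g$ with $|\{g\ge\alpha_j\}|=\gamma_j$ for $1\le j\le n$. The most robust design solves
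\begin{equation}\label{eq:min}
\inf_{g\in\mathcal R_\gamma}\Phi(g),\qquad
\Phi(g)=\int_Dfu_g\md x=\sup_{v\in H_0^1(D)}\int_D\big(2fv-|\nabla v|^2-gv^2\big)\md x.
\end{equation}
Let $v_f$ be the solution of \eqref{eq:bvp} with $g=0$. Emamizadeh, Farjudian, Liu and Marras \cite{EFLM} showed that \eqref{eq:min} has exactly one solution under the condition
\begin{center}
\fbox{\quad{\bf A1:}\quad $v_f\le f$ in $D$,\quad}
\end{center}
which we assume in the whole paper. In the optimal design, the materials are separated by level sets of the displacement.

For two materials, the stiff region grows monotonically with its volume, a fact illustrated in \cite{EFLM} on a dumbbell. During such growth, separate pieces may have to join and gaps may have to close. \emph{What does the optimal design look like at that moment, and for how many volumes can it be singular?}

For the level sets of a fixed smooth function, the typical transition is a crossing at a non-degenerate saddle, and Sard's theorem says that transitions are rare. Here the function changes with the level, and its Laplacian jumps exactly across that level. We show that crossings are then impossible, while the conclusion of Sard's theorem remains true.

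\subsection{Approach and contributions}

After subtracting a constant, the displacement near an interface satisfies
\begin{equation}\label{eq:model}
\Delta U=k\chi_{\{U>0\}}-b(x),\qquad 0<k<b.
\end{equation}
Our results are as follows.
\begin{enumerate}[(1)]
\item At every critical point on an interface, $U$ has a non-positive quadratic expansion, and the stiffer side has density zero (Theorem~\ref{thm:second}).
\item If the expansion has rank one, the stiffer side lies in a parabolic horn and has a limit under parabolic rescaling (Theorem~\ref{thm:horn}). In the plane, this covers every singular point of its boundary.
\item All interfaces are $C^\infty$ for $\gamma$ outside a relatively closed null subset of $\mathcal G$ (Theorem~\ref{thm:generic}). Neither the domain, the force nor the materials are perturbed.
\item Horns of exactly quadratic width occur in optimal designs (Theorem~\ref{thm:ring}).
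\end{enumerate}

The main step is a third-order expansion at rank-one points. We obtain it by testing the equation against an explicit family of harmonic functions, without a frequency formula. Comparing the expansions at two singular points then shows that the corresponding volumes differ by at most a constant times the square of the distance between the points.

\subsection{Related work}

The two-material problem goes back to Henrot and Maillot \cite{HM}. The strongest general information known to us on the interfaces is that they have finite perimeter, which follows from the $BV$ estimates of Buttazzo, Casado-D\'iaz and Maestre \cite{BCM}. Shahgholian's theorem \cite{Sh} makes the \emph{displacement} $C^{1,1}$. In \cite[Remark 3.2]{EFLM} this regularity is attributed to the free boundary as well. Theorem~\ref{thm:ring} shows that singular points have to be excluded from that assertion.

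Equation \eqref{eq:model} has the form $\Delta U=\lambda_+\chi_{\{U>0\}}-\lambda_-\chi_{\{U<0\}}$ with $\lambda_+<0<\lambda_++\lambda_-$. The theory of the two-phase membrane problem \cite{SUW} requires $\lambda_\pm>0$. The unstable regime $\lambda_++\lambda_-<0$ arises in eigenvalue optimization and optimal control \cite{CKT,FMP}, and it does admit solutions with crossings \cite{ASW}. We know of no earlier analysis of singular points in our regime.

The closest results concern the classical obstacle problem, which is formally the case $k=b$. There, singular points were described by Caffarelli \cite{Ca} and by Figalli and Serra \cite{FS}. Generic regularity is due to Monneau \cite{Mo} for $N=2$, and to Figalli, Ros-Oton and Serra \cite{FRS} for $N\le4$. These works use that the solution has one sign and vanishes on a whole phase, and neither property holds here. From \cite{FRS} we take the strategy of passing from expansions to a Sard-type argument. Our test functions were suggested by the integration by parts with which Franceschini and Savin \cite{FrS} exclude homogeneous solutions of the thin obstacle problem of degree between $2$ and $3$.

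\subsection{Structure of the paper}

\begin{itemize}
\item Section~\ref{sec:prelim} fixes notation and collects auxiliary results.
\item Section~\ref{sec:sing} describes the singular points of a single design.
\item Section~\ref{sec:vol} lets the volumes vary and proves generic smoothness.
\item Section~\ref{sec:ring} exhibits a singular optimal design.
\item Section~\ref{sec:proof} contains the proof of the third-order expansion, Lemma~\ref{lem:cubic}, which is postponed because of its length.
\item Section~\ref{sec:end} lists some questions left open.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

We write $x=(x',y)\in\RR^{N-1}\times\RR$, $B_r=B_r(0)$ and $v^\pm=\max(\pm v,0)$. Hausdorff measure is denoted by $\HH^s$, and $\delta_j=\alpha_j-\alpha_{j-1}$.

\begin{lemma}[{\cite[Theorem 3.4]{EFLM}}]\label{lem:exist}
For each $\gamma\in\mathcal G$, problem \eqref{eq:min} has a unique solution $g_\gamma$. It is a.e.\ a non-decreasing function of $u_\gamma:=u_{g_\gamma}$.
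\end{lemma}

If $0\le g\le1$ and $g\not\equiv0$, then $u_g\in W^{2,p}(D)$ for all $p<\infty$, and the strong maximum principle gives
\begin{equation}\label{eq:super}
0<u_g<v_f\le f\quad\text{in }D.
\end{equation}
Thus $\Delta u_g<0$ a.e., and all level sets of $u_g$ are null. Consequently, there are levels $0<c_1<\dots<c_n$, depending on $\gamma$, with
\begin{equation}\label{eq:levels}
g_\gamma=\alpha_0+\sum_{j=1}^n\delta_j\chi_{E_j},\qquad E_j=\{u_\gamma>c_j\},\qquad |E_j|=\gamma_j.
\end{equation}

\begin{definition}
The $j$-th \emph{interface} is the compact set $\Gamma_j=\{u_\gamma=c_j\}\supseteq\partial E_j$. A point of $\Gamma_j$ is \emph{singular} if $\nabla u_\gamma$ vanishes there, and \emph{regular} otherwise.
\end{definition}

We use two results from free boundary theory.

\begin{lemma}[\cite{Sh}]\label{lem:C11}
Let $U\in W^{2,p}_{\rm loc}$ for all $p<\infty$, and let $\Delta U=F(x,U)$. If $F(x,s)$ is bounded, Lipschitz in $x$ uniformly in $s$, and non-decreasing in $s$, then $U\in C^{1,1}_{\rm loc}$.
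\end{lemma}

\begin{lemma}[{\cite[Theorem 1.6]{CJK}}]\label{lem:CJK}
Let $v$ be Lipschitz near $0$, with $v(0)=0$ and $\Delta v^\pm\ge-C$. Then
\[
\frac1{r^4}\int_{B_r}\frac{|\nabla v^+|^2}{|x|^{N-2}}\md x\int_{B_r}\frac{|\nabla v^-|^2}{|x|^{N-2}}\md x
\]
has a limit as $r\to0$.
\end{lemma}

The next lemma is a pointwise estimate in the spirit of Calder\'on and Zygmund \cite{CZ}.

\begin{lemma}\label{lem:CZ}
Let $d\in\{2,3\}$ and $v\in L^1(B_1)$. Suppose that $\Delta v=\mu_0+\partial_y\mu_1$ in $B_1$, where the signed measures $\mu_i$ do not charge the origin and
\[
\omega=|x|^{2-N-d}|\mu_0|+|x|^{1-N-d}|\mu_1|
\]
is finite. Then there is a harmonic polynomial $H$ of degree at most $d$ such that, for $0<r\le1$,
\[
r^{-N-d}\int_{B_r}|v-H|\md x\le Cr\|v\|_{L^1(B_1)}+C\int_{B_1}\frac r{r+|x|}\md\omega,
\]
with $C=C(N)$. The right side tends to zero with $r$.
\end{lemma}

\begin{proof}
Let $G$ be the fundamental solution of $\Delta$. Let $R(x,z)$ be $G(x-z)$ minus its Taylor polynomial of degree $d$ in $x$ at $x=0$. Then $R$ is jointly homogeneous of degree $2-N$, also when $N=2$. We have
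\[
\int_{B_r}\big(|R|+|z||\nabla_zR|\big)\md x\le Cr^{N+d}|z|^{2-N-d}\frac r{r+|z|}.
\]
Indeed, by scaling we may take $|z|=1$. For $r\le\frac12$ the integrand is $O(|x|^{d+1})$, and for $r\ge\frac12$ the integral is $O(r^{N+d})$. Hence
\[
v_1(x)=\int R(x,z)\md\mu_0(z)-\int\partial_{z_N}R(x,z)\md\mu_1(z)
\]
satisfies $r^{-N-d}\int_{B_r}|v_1|\le C\int\frac r{r+|z|}\md\omega$. The function $v-v_1$ is harmonic in $B_1$, with $L^1$ norm at most $\|v\|_{L^1}+C\omega(B_1)$. Take for $H$ its Taylor polynomial of degree $d$, and note that $r\,\omega(B_1)\le2\int\frac r{r+|z|}\md\omega$.
\end{proof}

Finally, we need a density argument of the kind used in borderline versions of Sard's theorem \cite{Ba}.

\begin{lemma}\label{lem:sard}
Let $X\subset\RR^m$, $m\ge1$, and let $T:X\to\RR$ satisfy $|T(\xi)-T(\xi')|\le C|\xi-\xi'|^2$. Then $\HH^{m/2}(T(X))=0$.
\end{lemma}

\begin{proof}
We may assume that $X$ is compact. Null subsets of $X$ have $\HH^{m/2}$-null images, so only density points matter. Fix an integer $K$ and a density point $\xi$. If $\xi'\in X$ and $r=|\xi-\xi'|$ is small, each point dividing $[\xi,\xi']$ into $K$ equal parts lies within $r/K$ of $X$. Hence
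\[
|T(\xi)-T(\xi')|\le CK(3r/K)^2=9Cr^2/K.
\]
Let $X_i$ consist of the density points for which this holds whenever $r<1/i$. Then $\HH^{m/2}(T(X_i))\le C'K^{-m/2}|X|$, with $C'$ independent of $i$ and $K$. The sets $X_i$ increase to the set of all density points. Let $i\to\infty$, and then $K\to\infty$.
\end{proof}

\section{Singular points}\label{sec:sing}

Fix $\gamma$ and $j$, and put $U=u_\gamma-c_j$, $E=E_j$, $\Gamma=\Gamma_j$. By \eqref{eq:levels}, near $\Gamma$ we have
\begin{equation}\label{eq:local}
\Delta U=k\chi_E-b,\qquad k=\delta_jc_j>0,\qquad b=f-\alpha_{j-1}u_\gamma-\delta_jU^+.
\end{equation}
The function $b$ is Lipschitz, and $b-k=f-\alpha_jc_j>0$ on $\Gamma$ by \eqref{eq:super}. By Lemma~\ref{lem:C11}, $U$ is $C^{1,1}$ near $\Gamma$. Regular points are handled by the usual partial hodograph transform \cite{KN}.

\begin{proposition}\label{prop:regular}
Near a regular point, $\Gamma$ coincides with $\partial E$ and is a $C^\infty$ hypersurface.
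\end{proposition}

\begin{proof}
Assume that $\partial_yU>0$, and define $\psi\in C^{1,1}$ by $U(x',\psi(x',s))=s$. Then
\[
\sum_{i,l}a_{il}(\nabla\psi)\,\partial_{il}\psi=\partial_s\psi\,\big[f(x',\psi)-(\alpha_{j-1}+\delta_j\chi_{\{s>0\}})(c_j+s)\big],
\]
with $(a_{il})$ smooth and elliptic. The discontinuity involves only $s$. Difference quotients in $x'$ and interior $W^{2,p}$ estimates show, by induction, that all $x'$-derivatives of $\psi$ lie in $W^{2,p}_{\rm loc}$ for every $p<\infty$. So $\psi(\cdot,0)$ is smooth.
\end{proof}

\subsection{Absence of crossings}

\begin{lemma}\label{lem:cones}
Let $0<k<b_0$. If $V\in C^{1,1}(\RR^N)$ is homogeneous of degree two and $\Delta V=k\chi_{\{V>0\}}-b_0$, then $V$ is a non-positive quadratic form.
\end{lemma}

\begin{proof}
Let $v=\partial_eV$, and let $v_\tau$ be the corresponding difference quotient. Since $k>0$, we have $v_\tau\Delta v_\tau\ge0$. Thus $\int\nabla v_\tau\cdot\nabla(\zeta v_\tau)\le0$ for test functions $\zeta\ge0$. Let $\tau\to0$, and then let radial $\zeta$ tend to $\chi_{B_1}$. As $v$ is homogeneous of degree one, we obtain $\int_{B_1}|\nabla v|^2\le\int_{\partial B_1}v^2$, that is,
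\[
\int_{\partial B_1}|\nabla_{\rm tan}v|^2\le(N-1)\int_{\partial B_1}v^2.
\]
The first non-zero eigenvalue of the sphere is $N-1$. So $v$ is linear whenever it has mean zero on $\partial B_1$.

This mean is linear in $e$, and therefore vanishes for all $e$ in some hyperplane. For such $e$, we get $k\,\partial_e\chi_{\{V>0\}}=\Delta v=0$. By homogeneity, $\chi_{\{V>0\}}$ is a.e.\ constant on each side of the hyperplane. If it were $1$ on one side, $V$ would be non-negative and strictly superharmonic there. Hopf's lemma would then contradict $V(0)=|\nabla V(0)|=0$. Hence $V\le0$ and $\Delta V=-b_0$, which proves the lemma.
\end{proof}

\begin{theorem}\label{thm:second}
At every singular point $x_0\in\Gamma_j$ there is a symmetric matrix $A\ge0$, with $\tr A=f(x_0)-\alpha_{j-1}c_j>0$, such that
\[
U(x_0+x)=-\tfrac12Ax\cdot x+o(|x|^2),\qquad\nabla U(x_0+x)=-Ax+o(|x|).
\]
In particular, $E_j$ has Lebesgue density zero at $x_0$.
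\end{theorem}

\begin{proof}
Let $x_0=0$, $b_0=b(0)$ and $U_r(x)=r^{-2}U(rx)$. These functions are locally bounded in $C^{1,1}$. Following Weiss \cite{We}, set
\[
W(r)=\int_{B_1}\big(|\nabla U_r|^2+2kU_r^+-2b_0U_r\big)-2\int_{\partial B_1}U_r^2.
\]
By \eqref{eq:local},
\[
W'(r)=\frac2r\int_{\partial B_1}(x\cdot\nabla U_r-2U_r)^2+2\int_{B_1}\big(b(rx)-b_0\big)\,\partial_rU_r.
\]
Both $W$ and the last term are bounded, so the first term is integrable at $r=0$. Hence every $C^1_{\rm loc}$ limit $V$ of a sequence $U_{r_i}$, $r_i\to0$, is homogeneous of degree two.

Since $\Delta V\le k-b_0<0$, the set $\{V=0\}$ is null. Thus $\chi_{\{U_{r_i}>0\}}\to\chi_{\{V>0\}}$ a.e., and $U_{r_i}\to V$ in $W^{2,p}_{\rm loc}$ for all $p<\infty$. Lemma~\ref{lem:cones} gives $V=-\frac12Ax\cdot x$, with $A\ge0$ and $\tr A=b_0$.

To see that $A$ does not depend on the sequence, we argue as in \cite{Ca}. A difference quotient $v_\tau$ of $U$ satisfies $\pm\Delta v_\tau\ge-C$ on $\{\pm v_\tau>0\}$. Kato's inequality gives $\Delta v_\tau^\pm\ge-C$, and so $\Delta(\partial_eU)^\pm\ge-C$. Computed along $r_i$, the limit in Lemma~\ref{lem:CJK} for $v=\partial_eU$ is a positive dimensional constant times $|Ae|^4$. This determines $A^2$, hence $A$. The density statement follows because $V<0$ a.e.
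\end{proof}

\subsection{Parabolic horns}

Suppose now that $A$ has rank one. Choose coordinates centred at $x_0$ in which $Ax\cdot x=b_0y^2$, and write $\nabla f(x_0)=(\ell',\ell_N)$. Put
\[
P(x)=-\tfrac12y^2\big(b_0+\ell'\cdot x'+\tfrac13\ell_Ny\big),\qquad w=U-P.
\]
As $U=O(|x|^2)$, we have $b=-\Delta P+O(|x|^2)$. Therefore
\begin{equation}\label{eq:w}
\Delta w=k\chi_E+\eta,\qquad\eta=O(|x|^2),\qquad |w|+|x||\nabla w|=o(|x|^2).
\end{equation}

\begin{lemma}\label{lem:cubic}
There are quadratic forms $q_\pm$ on $\RR^N$, with $yq_\pm$ harmonic, such that
\[
w_r(x):=r^{-3}w(rx)\longrightarrow H(x):=yq_\pm(x)\quad(\pm y\ge0)
\]
as $r\to0$, locally uniformly in $\RR^N$ and in $C^1_{\rm loc}(\{y\ne0\})$. Moreover, near the origin,
\begin{equation}\label{eq:horn}
\{U\ge0\}\subset\{|y|\le C|x'|^2\}.
\end{equation}
\end{lemma}

\begin{proof}
See Section~\ref{sec:proof}.
\end{proof}

\begin{theorem}\label{thm:horn}
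At a singular point where $A$ has rank one, $U=-\frac12b_0y^2+O(|x|^3)$ and \eqref{eq:horn} holds. There are quadratic forms $Q_-\le Q_+$ on $\RR^{N-1}$ such that
\[
\chi_E(rx',r^2s)\longrightarrow\chi_{\{Q_-(x')<s<Q_+(x')\}}\quad\text{in }L^1_{\rm loc}(\RR^N),
\]
and $r^{-N-1}|E\cap B_r|\to\int_{|x'|<1}(Q_+-Q_-)\md x'$, as $r\to0$. They are given by
\begin{equation}\label{eq:Q}
Q_\pm(x')=\Big(\frac{q_++q_-}{2b_0}\pm\frac{q_+-q_-}{2k}\Big)(x',0).
\end{equation}
\end{theorem}

\begin{proof}
The first sentence follows from Lemma~\ref{lem:cubic}. Dividing \eqref{eq:local} by $b_0$, we may assume $b_0=1$ and $0<k<1$. We have
\[
\Delta w_r=kr^{-1}\chi_E(rx)+O(r),\qquad \Delta H=(q_+-q_-)\,\HH^{N-1}|_{\{y=0\}}.
\]
So the measures $r^{-1}\chi_E(rx)\md x$ converge weakly to $(Q_+-Q_-)\HH^{N-1}|_{\{y=0\}}$. This gives $Q_-\le Q_+$ and the volume asymptotics. Together with \eqref{eq:horn}, it also gives
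\[
\int_{|x'|<R,\ |s|<L}\chi_E(rx',r^2s)\md x'\md s\longrightarrow\int_{|x'|<R}(Q_+-Q_-)\md x'
\]
for each $R$ and all large $L$. It therefore suffices to show that, for fixed $z'$ and $s\notin[Q_-(z'),Q_+(z')]$, we have $U(rz',r^2s)<0$ for small $r$.

Fix $\theta>0$ and put $s_\pm=Q_\pm(z')\pm\theta/k$. Let $\Theta\in C^{1,1}(\RR)$ equal $\frac{1-k}2(s_+-s)(s-s_-)$ on $I=[s_-,s_+]$, with $\Theta''=-1$ off $I$. The function $\varphi(s)=\Theta(s)+s^2/2$ satisfies $\varphi''=k\chi_I$, and its slopes at $\pm\infty$ are $q_\pm(z',0)\pm\theta$. Consider
\[
\overline w(x)=r\varphi(y/r)+r\theta+\theta\big(|x'-z'|^2-Ny^2\big)
\]
on $\mathcal Z=\{|x'-z'|<\tau,\ |y|<\tau\}$. For $\tau$ small, independently of $r$,
\[
\overline w-H\ge\tfrac12\theta|y|+\theta|x'-z'|^2-O(r)\quad\text{on }\overline{\mathcal Z}.
\]
Thus $\overline w>w_r$ on $\partial\mathcal Z$ for small $r$. At a point where $w_r>\overline w$ and $y/r\in I$,
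\[
r^{-4}U(rx)\ge\Theta(y/r)+\theta-O(r)>0.
\]
It follows that $\Delta w_r\ge kr^{-1}\chi_I(y/r)-2\theta=\Delta\overline w$ on $\mathcal Z\cap\{w_r>\overline w\}$. By the maximum principle this set is empty. For $s\notin I$ we conclude that
\[
\limsup_{r\to0}r^{-4}U(rz',r^2s)\le\Theta(s)+\theta\le\theta-\tfrac12\dist(s,I)^2.
\]
For the given $s$, the right side is negative once $\theta$ is small.
\end{proof}

\begin{remark}
If $A$ is invertible, then $x_0$ is an isolated point of $\{U\ge0\}$, so $x_0\notin\partial E$. In the plane, Theorem~\ref{thm:horn} therefore applies at every singular point of $\partial E$.
\end{remark}

\section{Dependence on the volumes}\label{sec:vol}

\subsection{Stability and monotonicity}

The first two lemmas extend to several materials the two-material results in \cite[Section 4.1]{EFLM}.

\begin{lemma}\label{lem:cont}
The map $\gamma\mapsto(u_\gamma,c_1,\dots,c_n)$ is continuous from $\mathcal G$ to $C^1(\overline D)\times\RR^n$.
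\end{lemma}

\begin{proof}
Take a sequence tending to $\gamma\in\mathcal G$. Along a subsequence, the designs converge weakly to some $\bar g\not\equiv0$, the displacements converge in $C^1(\overline D)$ to $\bar u=u_{\bar g}$, and the levels converge to numbers $\bar c_i$. The level sets of $\bar u$ are null, so $\bar g=\alpha_0+\sum\delta_i\chi_{\{\bar u>\bar c_i\}}$ and $|\{\bar u>\bar c_i\}|=\gamma_i$. Hence $\int g\bar u^2\le\int\bar g\bar u^2$ for every $g\in\mathcal R_\gamma$. Taking $v=\bar u$ in \eqref{eq:min} gives $\Phi(g)\ge\Phi(\bar g)$. By uniqueness $\bar g=g_\gamma$, and then $\bar c_i=c_i$.
\end{proof}

\begin{lemma}\label{lem:comp}
Let $(u,c_i)$ and $(\tilde u,\tilde c_i)$ correspond to $\gamma,\tilde\gamma\in\mathcal G$. Then
\[
\max_{\overline D}(u-\tilde u)\le\max\big(\{0\}\cup\{c_i-\tilde c_i:\gamma_i<\tilde\gamma_i\}\big).
\]
\end{lemma}

\begin{proof}
Suppose that $M=\max(u-\tilde u)$ exceeds the right side. If $c_i-\tilde c_i\ge M$, then $\gamma_i\ge\tilde\gamma_i$ and $E_i\subset\tilde E_i$, so these two sets agree a.e. Near a point where $u-\tilde u=M$, we have $u>\tilde u$, and also $u-\tilde u>c_i-\tilde c_i$ for all remaining indices. There $g_\gamma\ge g_{\tilde\gamma}$ a.e., so $u-\tilde u$ is subharmonic. By the strong maximum principle, $\{u-\tilde u=M\}$ is open and closed in $D$. This contradicts the boundary condition.
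\end{proof}

Now fix $j$ and all $\gamma_i$ with $i\ne j$, and let $t=\gamma_j$ vary. Write $g^t$, $u^t$, $c^t=c_j$, $U^t=u^t-c^t$, $E^t=E_j$ and $\Gamma^t=\Gamma_j$. For $t<t_0$, put
\[
\kappa=c^t-c^{t_0},\qquad Y=U^{t_0}-U^t=\kappa-(u^t-u^{t_0}).
\]
Since $u^t\not\equiv u^{t_0}$, two applications of Lemma~\ref{lem:comp} give
\begin{equation}\label{eq:order}
\kappa>0,\qquad0\le Y\le\kappa,\qquad E^t\subset E^{t_0}.
\end{equation}

\begin{lemma}\label{lem:speed}
Let $x_0\in\Gamma^{t_0}$ be singular, with matrix $A$. Put $\beta=1$ if $A$ has rank one, and $\beta=\frac12$ otherwise. There is $\Lambda>0$ such that
\[
\sup_{B_r(x_0)}Y\ge\Lambda^{-1}(t_0-t)\,r^\beta\qquad\text{whenever }0<r<\Lambda^{-1},\ 0<t_0-t<\Lambda^{-1}.
\]
\end{lemma}

\begin{proof}
Constants in this proof do not depend on $t$. With the levels taken at $t_0$, let
\[
\Omega=\{x\in D:c_{j-1}+\theta<u^{t_0}(x)<c_{j+1}-\theta\}.
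\]
We omit the first inequality if $j=1$ and the second if $j=n$, and we fix $\theta>0$ so that $\Gamma^{t_0}\subset\Omega$. For $t$ close to $t_0$, Lemma~\ref{lem:cont} gives $g^t=\alpha_{j-1}+\delta_j\chi_{E^t}$ in $\Omega$. Hence
\begin{equation}\label{eq:Y}
\Delta Y=g^t(Y-\kappa)+\delta_ju^{t_0}\chi_{E^{t_0}\setminus E^t}\quad\text{in }\Omega.
\end{equation}
Test this with a fixed non-negative $\zeta\in C_c^\infty(\Omega)$ that equals $1$ near $\Gamma^{t_0}$. For $t$ close to $t_0$, we have $\zeta=1$ on $E^{t_0}\setminus E^t$, and \eqref{eq:order} yields
\begin{equation}\label{eq:kappa}
t_0-t\le C\kappa.
\end{equation}

In $O=\Omega\cap\{U^{t_0}<0\}$, equation \eqref{eq:Y} reads $-\Delta Y=\alpha_{j-1}(\kappa-Y)\ge0$. We claim that
\begin{equation}\label{eq:compact}
Y\ge\kappa/C_F\quad\text{on each compact }F\subset O.
\end{equation}
If $\alpha_{j-1}>0$, compare $Y$ with $\alpha_{j-1}\kappa\,(\rho^2-|x-z|^2)/(2N+\rho^2)$ in balls $B_\rho(z)\subset O$. If $\alpha_{j-1}=0$, then $j=1$ and $O=\{x\in D:U^{t_0}<0\}$ contains a collar of $\partial D$. Every component of $O$ reaches $\partial D$, since $u^{t_0}$ is superharmonic. The harmonic function $Y/\kappa\in[0,1]$ equals $1$ on $\partial D$, so it exceeds $\frac12$ on a fixed thinner collar. Harnack's inequality now gives \eqref{eq:compact}.

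If $A$ has rank one, \eqref{eq:horn} shows that $O$ contains a ball with $x_0$ on its boundary. Hopf's barrier and \eqref{eq:compact} give $\sup_{B_r(x_0)}Y\ge\kappa r/C$.

Otherwise, take $x_0=0$ and $\phi(x)=\dist(x,\ker A)^{1/2}-\frac14|x|^{1/2}$. As $\ker A$ has codimension at least two,
\[
\Delta\phi\ge\big(\tfrac14-\tfrac3{16}\big)|x|^{-3/2}>0\quad\text{in the cone }\mathcal C=\{\phi>0\}.
\]
By Theorem~\ref{thm:second}, $\overline{\mathcal C\cap B_\rho}\setminus\{0\}\subset O$ for a small $\rho$. The maximum principle and \eqref{eq:compact} give $Y\ge\kappa\phi/C$ in $\mathcal C\cap B_\rho$. In both cases \eqref{eq:kappa} completes the proof.
\end{proof}

\subsection{Generic smoothness}

We can now prove the main result.

\begin{theorem}\label{thm:generic}
Let $N\in\{2,3\}$, and let $f\in C^\infty(\overline D)$ be non-negative, not identically zero, and satisfy {\bf A1}. Let $\mathcal S_j$ be the set of $\gamma\in\mathcal G$ for which $\Gamma_j$ has a singular point. Then $\mathcal S_j$ is relatively closed in $\mathcal G$, and it meets every line parallel to the $\gamma_j$-axis in an $\HH^{(N-1)/2}$-null set.

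Consequently, for all $\gamma$ in an open subset of $\mathcal G$ of full measure, $\partial E_1,\dots,\partial E_n$ are disjoint compact $C^\infty$ hypersurfaces on which $\nabla u_\gamma\ne0$.
\end{theorem}

\begin{proof}
Closedness follows from Lemma~\ref{lem:cont}. The last assertion follows from the first by Fubini's theorem and Proposition~\ref{prop:regular}.

Fix a line, parametrized by $t=\gamma_j$, and fix $m\in\{0,\dots,N-1\}$. Consider the pairs $(x,t)$ such that $x\in\Gamma^t$ is singular and its matrix $A$ has an $m$-dimensional kernel. Put $p_{x,t}(z)=-\frac12A(z-x)\cdot(z-x)$. Let $d=3$ if $m=N-1$, and $d=2$ otherwise.

For each pair, there are an integer $\Lambda$ and an $m$-dimensional subspace, with orthogonal projection $\pi$, such that:
\begin{enumerate}[(a)]
\item $B_{1/\Lambda}(x)\subset D$, and Lemma~\ref{lem:speed} holds at $(x,t)$ with this $\Lambda$;
\item $|U^t(z)-p_{x,t}(z)|\le\Lambda|z-x|^d$ in $B_{1/\Lambda}(x)$;
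\item $U^t(z)<0$ if $0<|z-x|<1/\Lambda$ and $|\pi(z-x)|\le\frac12|z-x|$.
\end{enumerate}
Here (b) and (c) follow from Theorems~\ref{thm:second} and \ref{thm:horn}. Any subspace close to $\ker A$ will do, so it can be taken from a fixed countable family. Thus the pairs are covered by countably many sets $X$, each of diameter less than $1/(3\Lambda)$, on which $\Lambda$ and $\pi$ are fixed.

Take $(x_0,t_0),(x_1,t_1)\in X$ with $t_1\le t_0$, and let $Y=U^{t_0}-U^{t_1}\ge0$. Since $U^{t_0}(x_1)=Y(x_1)\ge0$, property (c) gives
\begin{equation}\label{eq:graph}
|x_1-x_0|\le2|\pi(x_1-x_0)|.
\end{equation}
Let $|x_1-x_0|<r<1/(3\Lambda)$, and consider the quadratic polynomial
\[
q=p_{x_0,t_0}-p_{x_1,t_1}+2\Lambda(3r)^d.
\]
By (b), $q\ge Y\ge0$ on $B_{2r}(x_1)$. Since $p_{x_0,t_0}\le0$, we have $q(x_1)\le Cr^d$. By Theorem~\ref{thm:second} and \eqref{eq:order},
\[
\Delta q=f(x_1)-f(x_0)-\alpha_{j-1}(c^{t_1}-c^{t_0})\le Cr.
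\]
Hence the mean of $q$ over $B_{2r}(x_1)$ is at most $Cr^d$. As $q$ is a non-negative quadratic polynomial there, its supremum is also at most $Cr^d$. This ball contains $B_r(x_0)$, so (a) gives $t_0-t_1\le Cr^{d-\beta}$. Letting $r\downarrow|x_1-x_0|$ and using \eqref{eq:graph}, we obtain
\[
|t_0-t_1|\le C|\pi x_0-\pi x_1|^{d-\beta}.
\]

Thus, on $X$, the volume $t$ is a function of $\pi x$. If $m=0$, it takes a single value. If $m=N-1$, the exponent is $2$, and its values form an $\HH^{(N-1)/2}$-null set by Lemma~\ref{lem:sard}. In the remaining case $N=3$, $m=1$, the exponent is $\frac32$, so its values form a set of dimension at most $\frac23$. Taking the union over $X$ and $m$ finishes the proof.
\end{proof}

\section{An example: the closing of a ring}\label{sec:ring}

The exceptional set need not be empty. In the following design, the two ends of the stiff region meet tip to tip.

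\begin{theorem}\label{thm:ring}
Let $D=\{x\in\RR^2:1<|x|<2\}$ and $f=2+x_1/|x|$. Take any two materials $0\le\alpha_0<\alpha_1\le1$. Then {\bf A1} holds, and for some $\gamma$ the boundary of $E=E_1$ contains a singular point $x_0$ at which $Q_-(x')<Q_+(x')$ for $x'\ne0$. In particular, $r^{-3}|E\cap B_r(x_0)|$ has a positive finite limit, and $\partial E$ is not a Lipschitz graph near $x_0$.
\end{theorem}

\begin{proof}
Since $-\Delta[(|x|-1)(2-|x|)]=4-3/|x|\ge1$ and $1\le f\le3$, we have $v_f\le\frac34<f$.

Use polar coordinates $(\varrho,\vartheta)$. By uniqueness, $u=u_\gamma$ is even in $\vartheta$. For $\vartheta_0\in(0,\pi)$, let a star denote the reflection $\vartheta\mapsto2\vartheta_0-\vartheta$. In the sector $\vartheta_0-\pi<\vartheta<\vartheta_0$ we have $f\ge f^*$. As $g_\gamma u$ is a non-decreasing function of $u$, the function $u^*-u$ is subharmonic wherever it is positive in this sector. It vanishes on the boundary, so $u^*\le u$. Consequently
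\[
Z:=-\partial_\vartheta u\ge0\quad\text{for }0\le\vartheta\le\pi.
\]

The function $M(\gamma)=\max_{\{\vartheta=\pi\}}u_\gamma-c_1$ is continuous by Lemma~\ref{lem:cont}. As $\gamma\to|D|$, we have $|\{v_f\le c_1\}|\le|D|-\gamma$, so $c_1\to0$. Meanwhile $u_\gamma$ stays above the solution for $g\equiv1$, so $M>0$ eventually. As $\gamma\to0$, $u_\gamma$ converges uniformly to the solution for $g\equiv\alpha_0$, and $c_1$ converges to the maximum of that solution. The latter has the form $h_0(\varrho)+h_1(\varrho)\cos\vartheta$ with $h_1>0$ on $(1,2)$, so $M<0$ eventually.

Choose $\gamma$ with $M(\gamma)=0$, the maximum being attained at $x_0=(-\varrho_0,0)$. By symmetry, $x_0$ is singular. Since $Z\ge0$, we have $U\ge0$ on the circle $\varrho=\varrho_0$. So $\ker A$ is the tangent direction, and Theorem~\ref{thm:horn} applies with $x'=x_2$ and $y=x_1+\varrho_0$. Evenness in $x'$ gives $\ell'=0$ and $q_\pm=a_\pm(x'^2-y^2/3)$ for some constants $a_\pm$. In these coordinates $Z=x'\partial_yU+(\varrho_0-y)\partial_{x'}U$, and Lemma~\ref{lem:cubic} yields
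\begin{equation}\label{eq:Z}
Z(r,\pm r)=\pm(2\varrho_0a_\pm-b_0)\,r^2+o(r^2).
\end{equation}

By \eqref{eq:horn}, for a small $R\le1$ the two discs $\{x'^2+y^2<2R|y|\}$ lie in $\{U<0\}$. On their halves with $x'>0$,
\[
-\Delta Z+\alpha_0Z=\sin\vartheta\ge x'/2.
\]
The function $\phi=x'(2R|y|-x'^2-y^2)$ vanishes on the boundaries of these half-discs, and $-\Delta\phi+\alpha_0\phi\le9x'$ inside. Hence $Z\ge\phi/18$ there. Comparing with \eqref{eq:Z}, we find $2\varrho_0a_+>b_0>2\varrho_0a_-$. By \eqref{eq:Q}, $Q_+-Q_-=(a_+-a_-)x'^2/k>0$ for $x'\ne0$.

The volume asymptotics now show that $x_0\in\partial E$. If $\partial E$ were a Lipschitz graph near $x_0$, the open set $E$ would contain one side of it. This is impossible, as $E$ has density zero at $x_0$.
\end{proof}

\section{Proof of Lemma~\ref{lem:cubic}}\label{sec:proof}

Replace $U$ by $U(r_0x)/(b_0r_0^2)$, and $k$ by $k/b_0\in(0,1)$. Given $\eps_0>0$, by \eqref{eq:w} we can choose $r_0$ so that
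\[
-y^2\le P\le-\tfrac14y^2,\qquad|w|+|\eta|\le\eps_0|x|^2\qquad\text{in }\overline B_4.
\]
In Steps 1--4, constants depend only on $N$ and $k$, and $\eps_0$ is taken small in terms of them. Put
\[
\eps(r)=r^{-2}\sup_{B_r}|w|+\eps_0r^2\le17\eps_0\qquad(0<r\le4).
\]
Since $w>0$ on $E$, Kato's inequality gives
\begin{equation}\label{eq:kato}
\Delta|w|\ge-|\eta|.
\end{equation}

\medskip\noindent\emph{Step 1: a barrier.} We claim that, for $0<|x|\le2$,
\begin{equation}\label{eq:barrier}
w(x)\le C|x|^2\eps(2|x|)^2\ \text{ if }y=0,\qquad |y|\le C|x|\,\eps(2|x|)\ \text{ if }U(x)\ge0.
\end{equation}
Fix $r\le4$. Set $\tilde w(x)=r^{-2}w(rx)$, $\eps=\eps(r)$ and $h=10N\eps/k$. Let $\phi$ satisfy $\phi(0)=2h^2$, $\phi'(0)=0$ and $\phi''=k\chi_{(-h,h)}$, so that
\[
\tfrac32h^2+kh|y|\le\phi(y)\le2h^2+kh|y|.
\]
For $|z'|\le\frac12$, on the cylinder $\{|x'-z'|<\frac14,\ |y|<\frac12\}\subset B_1$ we have
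\[
\overline w:=\phi(y)+16\eps\big(|x'-z'|^2-Ny^2\big)\ge\tfrac32h^2+2N\eps|y|+16\eps|x'-z'|^2.
\]
Thus $\overline w\ge\eps\ge\tilde w$ on the boundary of the cylinder. If $\tilde w>\overline w$ and $|y|<h$, then $r^{-2}U(rx)\ge\frac32h^2-y^2>0$. Hence
\[
\Delta\tilde w\ge k\chi_{\{|y|<h\}}-\eps\ge\Delta\overline w\quad\text{on }\{\tilde w>\overline w\},
\]
and this set is empty. We obtain $\tilde w(z',y)\le2h^2+h|y|$ on $\overline B_{1/2}$. Where $U(rx)\ge0$, this gives $y^2/4\le2h^2+h|y|$, so $|y|\le6h$. Scaling back, with $r$ equal to twice the distance of the given point from the origin, proves \eqref{eq:barrier}. In particular, for small $\eps_0$,
\begin{equation}\label{eq:cone}
|y|\le|x|/10\quad\text{on }\{U\ge0\}\cap B_2.
\end{equation}

\medskip\noindent\emph{Step 2: the test functions.} Let $\Pi(x)=y|x|^{-N}$. For $0<\rho\le1$ and $y\ge0$, define
\[
K(x)=\frac{\Pi(x)+\rho\,\partial_y\Pi(x)-\Pi(x+\rho e_N)}{\rho^2}=-\int_0^1(1-\tau)\,\partial_y^2\Pi(x+\tau\rho e_N)\md\tau.
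\]
This function is harmonic in $\{y>0\}$. For $0<|x|\le2$, the two formulas give
\begin{equation}\label{eq:K1}
|K|+|x||\nabla K|\le\min\big(C_\rho|x|^{-N},\ C|x|^{-N-1}\big).
\end{equation}
With $\lambda=\rho^2/(|x'|^2+\rho^2)$, a computation gives
\[
\partial_yK(x',0)=\rho^{-2}|x'|^{-N}\big[1-(1-\lambda)^{N/2}+N\lambda(1-\lambda)^{N/2}\big].
\]
The bracket lies between $\lambda$ and $\frac32N\lambda$. Therefore
\begin{equation}\label{eq:K2}
C^{-1}\le|x'|^N(|x'|+\rho)^2\,\partial_yK(x',0)\le C.
\end{equation}
We also have
\begin{equation}\label{eq:K3}
K(x)\ge\frac{\rho}{C|x|^N(|x|+\rho)^2}\qquad\text{if }0\le y\le|x|/10.
\end{equation}
For $\rho\le|x|/4$, this follows from the integral formula, because
\[
-\partial_y^2\Pi(z)=\frac{Nz_N}{|z|^{N+2}}\Big(3-(N+2)\frac{z_N^2}{|z|^2}\Big)\ge\frac{z_N}{|z|^{N+2}}\qquad\text{if }0\le z_N\le|z|/2.
\]
For $\rho\ge|x|/4$, it follows from
\[
\rho^2K=(y+\rho)\big(|x|^{-N}-|x+\rho e_N|^{-N}\big)-N\rho y^2|x|^{-N-2}\ge\big(\tfrac1{17}-\tfrac3{100}\big)\rho|x|^{-N}.
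\]

\medskip\noindent\emph{Step 3: integration by parts.} Let $\zeta\in C_c^\infty(B_2)$ be radial and non-negative, with $\zeta=1$ on $B_1$. Apply Green's identity to $\zeta K$ and $\hat w=w(x',y)+w(x',-y)$ on $\{y>0,\ s<|x|<2\}$. On $\{y=0\}$ we have $\partial_y\hat w=0$. The terms on $\partial B_s$ tend to zero with $s$, by \eqref{eq:w} and the first bound in \eqref{eq:K1}. The terms containing $\eta$ or derivatives of $\zeta$ are $O(\eps_0)$ uniformly in $\rho$, by the second bound. Hence, as $s\to0$,
\[
k\int_{E\setminus B_s}\zeta K(x',|y|)\md x-2\int_{|x'|>s}(\zeta w\,\partial_yK)(x',0)\md x'\le C\eps_0+o(1).
\]
Write $-w=|w|-2w^+$, and estimate $w^+(x',0)$ by \eqref{eq:barrier}. Using \eqref{eq:cone}, \eqref{eq:K2} and \eqref{eq:K3}, we arrive at
\begin{equation}\label{eq:key}
\int_{E\cap B_1}\frac{\rho\md x}{|x|^N(|x|+\rho)^2}+\int_{|x'|<1}\frac{|w(x',0)|\md x'}{|x'|^N(|x'|+\rho)^2}\le CJ(\rho),
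\end{equation}
where
\[
J(\rho)=\eps_0+\int_0^4\frac{\eps(s)^2}{(s+\rho)^2}\md s.
\]
The error in $J$ is quadratic in $\eps$, which allows us to absorb it.

\medskip\noindent\emph{Step 4: a first rate.} By \eqref{eq:key} with $\rho=1$, the function $|x|^{-N}|\Delta w|$ is integrable on $B_1$. Apply Lemma~\ref{lem:CZ} to $w$, with $d=2$ and $\mu_1=0$. The polynomial it provides is zero, since $w=o(|x|^2)$. For $r\le\frac12$, combine its estimate on $B_{2r}$ with the mean value inequality for \eqref{eq:kato}. This gives
\[
\eps(r)\le C\eps_0r+C\int_{E\cap B_1}\frac r{r+|x|}\frac{\md x}{|x|^N}\le C\eps_0r+Cr\int_r^1J(\rho)\frac{\md\rho}\rho.
\]
The last inequality uses \eqref{eq:key} and $(r+|x|)^{-1}\le4\int_r^1(|x|+\rho)^{-2}\md\rho$.

For $\tau>0$, let $S=\sup_{0<r\le4}\eps(r)(r+\tau)^{-3/4}$, which is finite. Then $\eps(s)^2\le17\eps_0S(s+\tau)^{3/4}$, so
\[
J(\rho)\le\eps_0+C\eps_0S\big(\rho^{-1/4}+\tau^{3/4}\rho^{-1}\big).
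\]
It follows that $\eps(r)\le C\eps_0(1+S)(r+\tau)^{3/4}$ for $r\le\frac12$. For $r\ge\frac12$ the same bound is trivial. Thus $S\le C\eps_0(1+S)$, and $S\le1$ if $\eps_0$ is small. Letting $\tau\to0$ gives $\eps(r)\le r^{3/4}$.

Now $J$ is bounded on $(0,1]$. Letting $\rho\to0$ in \eqref{eq:key}, and using \eqref{eq:barrier} and \eqref{eq:cone}, we get
\begin{equation}\label{eq:dini}
\int_{|x'|<1}\frac{|w(x',0)|}{|x'|^{N+2}}\md x'<\infty,\qquad E\cap B_1\subset\{|y|\le C|x'|^{7/4}\}.
\end{equation}

\medskip\noindent\emph{Step 5: the cubic term.} Let $v(x)=\sgn(y)\,w(x',|y|)$. Then $\Delta v=\mu_0+\partial_y\mu_1$ in $B_1$, where
\[
\mu_0=\sgn(y)\,\eta(x',|y|)\md x,\qquad\mu_1=2w\,\HH^{N-1}|_{\{y=0\}}+\sigma\md x,\qquad\sigma(x)=-k\int_{|y|}^\infty\chi_{E\cap B_1}(x',s)\md s.
\]
By \eqref{eq:dini}, $\int_\RR|\sigma|\md y\le C|x'|^{7/2}$. Hence
\[
\int_{B_1}|\sigma||x|^{-N-2}\md x\le C\int_0^1s^{-1/2}\md s<\infty.
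\]
Together with the integral bound in \eqref{eq:dini} and $\eta=O(|x|^2)$, this verifies the hypothesis of Lemma~\ref{lem:CZ} for $d=3$. We obtain a harmonic polynomial $H_+$, of degree at most three, with $\int_{B_r}|v-H_+|=o(r^{N+3})$. Since $v$ is odd in $y$ and is $o(|x|^2)$, we have $H_+=yq_+$ for a quadratic form $q_+$. The same argument applies to $w(x',-y)$. Therefore $w_r\to H$ in $L^1_{\rm loc}(\RR^N)$.

On compact subsets of $\{y\ne0\}$, \eqref{eq:dini} gives $\Delta w_r=O(r)$ for small $r$, so the convergence there is in $C^1$. By \eqref{eq:kato} and the mean value inequality on balls of radius $\theta\le1$,
\[
\limsup_{r\to0}\ \sup_{|x|\le1,\ |y|\le\theta}|w_r|\le\sup_{|x|\le2,\ |y|\le2\theta}|H|\le C\theta.
\]
So the convergence is uniform on $B_1$ and, by scaling, on every ball. In particular $\eps(r)=O(r)$, and \eqref{eq:horn} follows from \eqref{eq:barrier} and \eqref{eq:cone}. \qed

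\section{Concluding remarks}\label{sec:end}

Condition {\bf A1} was introduced in \cite{EFLM} to prevent the materials from mixing. It also shapes their interfaces. It makes the displacement strictly superharmonic, while minimality makes the jump in \eqref{eq:model} monotone, and these two signs together exclude crossings. The resulting singularities resemble those of the obstacle problem, although the displacement has no flat part.

Two questions remain open. In dimension three, we have not determined the shape of the stiff region at rank-two points beyond Theorem~\ref{thm:second}. We also do not know whether the bound on the exceptional set in Theorem~\ref{thm:generic} is sharp. For two materials and analytic data in the plane, it is natural to ask whether that set is finite.

\end{document}
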